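\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{The Viral State of the NIMFA Epidemic Model Is Almost Increasing on Every Reciprocal Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can an SIS epidemic on a static network rise and then fall? We study the NIMFA mean-field model with heterogeneous rates on reciprocal (for instance, undirected) networks, in continuous time and, under the usual bound on the sampling time, in discrete time. Every trajectory lies above a non-decreasing curve, and its root-mean-square distance to this curve never exceeds the size of the initial state. The distance also decays at least inversely with time, with a constant that depends only on the smallest curing rate. Neither bound involves the network or the basic reproduction number. In continuous time, with unrestricted rates, the limits of prevalence curves from vanishing seeds are exactly the non-decreasing curves that start at zero. On directed networks, every continuous curve in $[0,1]$ that starts at zero is such a limit. Finally, the bounds on the decline of the prevalence extend, up to a small error and over exponentially long time spans, to the exact Markovian SIS process on undirected networks with bounded total rates and weak individual links.
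\end{abstract}

\section{Introduction}
Recorded epidemics often come in waves. Immunity, seasons and interventions can all cause a decline. It is less clear whether the contact network alone can do so, for instance by letting a virus sweep through groups in which it cannot persist.

We consider $N$ groups (nodes), where $v_i(t)\in[0,1]$ is the infected fraction of group $i$. With curing rates $\delta_i$ and infection rates $\beta_{ij}$, the continuous-time NIMFA model \cite{LY,VMOK} is
\begin{equation}\label{cont}
\frac{dv_i}{dt}=f_i(v):=-\delta_iv_i+(1-v_i)\sum_{j=1}^N\beta_{ij}v_j .
\end{equation}
For a sampling time $T>0$, put $q_i=\delta_iT$ and $w_{ij}=\beta_{ij}T$. The discrete-time NIMFA model \cite{Pare,PVM} is
\begin{equation}\label{disc}
v_i[k+1]=\Phi_i(v[k]):=(1-q_i)v_i[k]+(1-v_i[k])\sum_{j=1}^Nw_{ij}v_j[k],\qquad k\ge1 .
\end{equation}
If group $i$ holds the share $n_i$ of the population, then the \emph{prevalence} is $y=\sum_in_iv_i$.

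Prasse and Van Mieghem \cite{PVM} count the monotone growth of small outbreaks among the properties that make NIMFA useful. They observe that exact monotonicity can fail, and they prove that the viral state is ``quasi-increasing'' as the initial state tends to zero on a fixed network. How small the seed must be depends on the network, through a spectral gap and the smallest entry of a principal eigenvector. The result therefore gives no guarantee for a seed of a given size on a large or unknown network. This leaves three questions.
\begin{enumerate}
\item[Q1.] \textit{Is a small outbreak almost increasing, with an error that does not depend on the network?}
\item[Q2.] \textit{Which prevalence curves can a small outbreak produce?}
\item[Q3.] \textit{Does the answer to Q1 persist in the exact stochastic process?}
\end{enumerate}
The answers depend on reciprocity, that is, on the relation $n_i\beta_{ij}=n_j\beta_{ji}$. On every reciprocal network, and for every initial state, we prove that the solution of (\ref{cont}) obeys
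\begin{equation}\label{law}
y(s)\ \ge\ y(t)-\min\left\{\sqrt{y(0)},\ \frac1{1+\delta_{\min}t}\right\}\qquad\text{for all } s\ge t\ge0 .
\end{equation}
Thus, if one individual in a million is infected initially, the prevalence never drops by more than $0.001$. No such bound holds on directed networks. For Q3, we obtain a positive answer on undirected networks with bounded total rates and weak links.

Section \ref{sec:rel} discusses related work, and Sections \ref{sec:nom} and \ref{sec:ass} fix notation and assumptions. Section \ref{sec:floor} introduces the main tool. Sections \ref{sec:mono}, \ref{sec:shape} and \ref{sec:exact} treat Q1, Q2 and Q3. The proofs are in the appendices.

\section{Related Work}\label{sec:rel}
Convergence to the steady state $v_\infty$ was proved for (\ref{cont}) by Lajmanovich and Yorke \cite{LY}. For (\ref{disc}), Par\'e \textit{et al.} \cite{Pare} determined the equilibria, Prasse and Van Mieghem \cite{PVM} proved convergence from below without overshoot, and Liu \textit{et al.} \cite{Liu} treated all non-zero initial states. Near the epidemic threshold, an approximate closed-form solution is available \cite{PVM2}.

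The closest network-independent results concern the decay towards the steady state. Persoons \textit{et al.} \cite{PSPV} conjectured that $y(t)-y_\infty\le1/(1+t)$ on undirected graphs with unit curing rates. As reported by Persoons and Van Mieghem \cite{PV26}, an anonymous manuscript \cite{Anon} proves this below and above the threshold, and shows numerically that it fails on directed graphs. This bound is the case $s\to\infty$ of the second term in (\ref{law}). It does not restrict waves that stay below the steady state, which is the setting of \cite{PVM}. We use the entropy function and the Jensen argument of \cite{Anon,PV26} in Appendix \ref{app:cont}. The energy function in Appendices \ref{app:total} and \ref{app:exact} appears in Palazzi \textit{et al.} \cite{PCA}.

For linear systems, Sa\u{g}lam \cite{Sag} proved that $(a^TS^kb)^{1/k}$ is non-decreasing along $k$ of fixed parity, if $S$ is symmetric and non-negative and $a,b$ are non-negative unit vectors. This implies $\|(S^kb-S^{k+2l}b)_+\|_2\le1$. The first bound of our Theorem \ref{thm:disc} is a non-linear counterpart, with a different proof. Grenier and Hamel \cite{GH} proved large-time monotonicity results for individual Fisher--KPP equations. The Markovian SIS process can overshoot \cite{VM16,PVM}. We know of no earlier bound on the decline of an outbreak in terms of its seed that is uniform over networks.

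\section{Nomenclature}\label{sec:nom}
The matrices $B$ and $W$ have entries $\beta_{ij}$ and $w_{ij}$, and $u$ is the all-one vector. Inequalities, products, quotients and functions of vectors are taken componentwise, and $1-x$ means $u-x$. We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. The extreme curing rates are $\delta_{\min}$, $\delta_{\max}$ and $q_{\min}=\delta_{\min}T$. The shares $n_i$ are positive and sum to one, and
\[
\ip{x}{x'}=\sum_{i=1}^Nn_ix_ix_i',\qquad \|x\|=\ip{x}{x}^{1/2}.
\]
Hence $y=\ip{u}{v}$ and $y\le\|v\|\le\sqrt y$ for every viral state $v\in[0,1]^N$.

\section{Assumptions}\label{sec:ass}
\begin{assumption}\label{a1}
For all $i,j$, we have $\delta_i>0$ and $\beta_{ij}\ge0$.
\end{assumption}
\begin{assumption}\label{a2}
For all $i$, we have $q_i+\sum_jw_{ij}\le1$.
\end{assumption}
These are the first two assumptions of \cite{PVM}. The second is needed only in discrete time.
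\begin{assumption}[Reciprocity]\label{a3}
For all $i,j$, we have $n_i\beta_{ij}=n_j\beta_{ji}$.
\end{assumption}
Assumption \ref{a3} says that $B$ is self-adjoint for $\ip{\cdot}{\cdot}$. It holds for every weighted undirected network with $n_i=1/N$. It also holds for groups of unequal size if every contact transmits equally well in both directions. We do not assume that the network is connected or above the threshold, nor that the initial state lies below $v_\infty$.

\section{The Floor of a Viral State}\label{sec:floor}
\begin{definition}[Floor]
A state $x\in[0,1]^N$ is \emph{self-sustaining} if $f(x)\ge0$. The \emph{floor} of a viral state $v$ is the greatest self-sustaining state $m$ with $m\le v$.
\end{definition}
Self-sustaining states are the sub-equilibria of monotone systems theory \cite{Smith}, and the floor solves an obstacle problem. A trajectory never returns below its current floor. It therefore suffices to control the excess $v-m$. The next lemma shows that the excess sits on a part of the network that cannot amplify it.

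\begin{lemma}\label{lem:floor}
Under Assumptions \ref{a1} and \ref{a3}, every $v\in[0,1]^N$ has a floor $m$, and $m_i<1$ for all $i$. Let $S=\{i:m_i<v_i\}$. Then $f_i(m)=0$ for $i\in S$, and every vector $h$ that vanishes outside $S$ satisfies
\begin{equation}\label{sub}
\ip{(1-m)h}{B\big((1-m)h\big)}\le\ip{\delta}{h^2}.
\end{equation}
\end{lemma}
\begin{proof}
Appendix \ref{app:floor}.
\end{proof}
We measure the excess by $z=(v-m)/(1-m)$. This is the variable of \cite[Theorem 3]{PVM}, with the moving floor in place of $v_\infty$.

\section{Monotonicity on Reciprocal Networks}\label{sec:mono}
\begin{theorem}[Monotonicity in Discrete Time]\label{thm:disc}
Suppose that Assumptions \ref{a1}--\ref{a3} hold. Let $v[k]$ solve (\ref{disc}) with $v[1]\in[0,1]^N$, and let $m[k]$ be the floor of $v[k]$. Then, for every $k\ge1$, we have $m[k]\le m[k+1]$ and
\[
\|v[k]-m[k]\|\le\min\left\{\|v[1]\|,\ \frac{3}{q_{\min}k}\right\}.
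\]
\end{theorem}
\begin{proof}
Appendix \ref{app:disc}.
\end{proof}

\begin{theorem}[Monotonicity in Continuous Time]\label{thm:cont}
Suppose that Assumptions \ref{a1} and \ref{a3} hold. Let $v(t)$ solve (\ref{cont}) with $v(0)\in[0,1]^N$, and let $m(t)$ be the floor of $v(t)$. Then $m(t)$ is non-decreasing, and for every $t\ge0$,
\[
\|v(t)-m(t)\|\le\min\left\{\|v(0)\|,\ \frac1{1+\delta_{\min}t}\right\}.
\]
\end{theorem}
\begin{proof}
Appendix \ref{app:cont}.
\end{proof}

\begin{corollary}\label{cor}
Under the respective assumptions, the bound of Theorem \ref{thm:disc} holds for $\|(v[k]-v[l])_+\|$ whenever $l\ge k$, and that of Theorem \ref{thm:cont} holds for $\|(v(t)-v(s))_+\|$ whenever $s\ge t$. In particular, (\ref{law}) holds.
\end{corollary}
\begin{proof}
We have $v[l]\ge m[l]\ge m[k]$ and $v(s)\ge m(s)\ge m(t)$.
\end{proof}

The bound $\|v(0)\|$ is attained for $B=0$ at $t=0$. The bound $1/(1+\delta_{\min}t)$ is attained at all times by a regular graph with homogeneous rates at the threshold, started from $u$.

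The square root in (\ref{law}) is also necessary. Take two groups with $n_1\le1/2$, unit curing rates, no self-infection and $\beta_{21}=1/\beta_{12}=\sqrt{n_1/n_2}$. This system is at the threshold, so $v(t)\to0$. From $v(0)=(1,0)^T$ we get $y(0)=n_1$ and $v_2(1)\ge e^{-2}\sqrt{n_1}$. The same system shows that some averaging over the population is needed. From $v(0)=(0,\varepsilon)^T$, the state $v_1$ rises almost to one and returns to zero if $n_1\ll\varepsilon^2$.

Corollary \ref{cor} compares two instants. One may also add up all decreases of node $i$ over its entire history, which gives the \emph{total decline} $\Gamma_i=\int_0^\infty(v_i'(t))_-\,dt$.

\begin{theorem}[Total Decline]\label{thm:total}
Under Assumptions \ref{a1} and \ref{a3}, every solution of (\ref{cont}) in $[0,1]^N$ with $\varepsilon=\|v(0)\|>0$ satisfies
\[
\|\Gamma\|\le\varepsilon\left(7+\sqrt{\log\frac{\delta_{\max}}{\delta_{\min}\,\varepsilon}}\right).
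\]
Conversely, there are undirected networks with unit curing rates, and initial states with arbitrarily small $\varepsilon$, for which $\ip{u}{\Gamma}\ge\frac1{50}\varepsilon\sqrt{\log(1/\varepsilon)}$.
\end{theorem}
\begin{proof}
Appendix \ref{app:total}.
\end{proof}

\section{The Possible Shapes of an Outbreak}\label{sec:shape}
\begin{definition}[Outbreak Curve]
A continuous function $g:[0,1]\to[0,1]$ is an \emph{outbreak curve} of a class of networks if it is the uniform limit of prevalences of (\ref{cont}), along a sequence of networks in that class and of initial states with $\max_iv_i(0)\to0$. The rates are restricted only by Assumption \ref{a1}.
\end{definition}
The time interval $[0,1]$ is no restriction, because the rates can be rescaled.

\begin{theorem}[Classification of Outbreak Curves]\label{thm:shape}
The following two statements hold.
\begin{enumerate}
\item The outbreak curves of reciprocal networks are exactly the continuous non-decreasing functions $g:[0,1]\to[0,1]$ with $g(0)=0$.
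\item The outbreak curves of directed networks with $n_i=1/N$ are all continuous functions $g:[0,1]\to[0,1]$ with $g(0)=0$.
\end{enumerate}
Both remain true if the networks must be strongly connected and above the epidemic threshold, with $v(0)\le v_\infty$.
\end{theorem}
\begin{proof}
Appendix \ref{app:shape}.
\end{proof}
Euler's method converges as $T\to0$, so the directed examples also occur in (\ref{disc}), under all five assumptions of \cite{PVM}. On directed networks, a seed of any given size can therefore produce any number of large waves without ever exceeding $v_\infty$.

\section{Monotonicity of the Markovian SIS Process}\label{sec:exact}
In the Markovian SIS process $X(t)\in\{0,1\}^N$, an infected node $i$ is cured at rate $\delta_i$, and a healthy node $i$ is infected at rate $(BX)_i$. In this section $n_i=1/N$ and $y(t)=\ip{u}{\E X(t)}$. NIMFA need not approximate $X(t)$ at late times, since a small seed may die out or take off after a random delay. However, Theorem \ref{thm:cont} holds for every initial state, so it can be applied afresh at any time.

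\begin{theorem}[Monotonicity of the Exact Process]\label{thm:exact}
For every $K\ge1$ and $\eta\in(0,1]$, there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, let $B$ be symmetric, and suppose that for all $i,j$,
\[
\delta_i\ge1,\qquad \delta_i+\sum_{l=1}^N\beta_{il}\le K,\qquad 0\le\beta_{ij}\le\frac1d .
\]
Then, for every initial distribution and all $0\le t\le s\le t+e^{cd}$,
\[
\frac1N\sum_{i=1}^N\big(\E X_i(t)-\E X_i(s)\big)_+\le\min\left\{\sqrt{y(0)},\ \frac1{1+t}\right\}+\eta .
\]
\end{theorem}
\begin{proof}
Appendix \ref{app:exact}.
\end{proof}
The constants do not depend on $N$ or $t$, and no relation between $d$ and $N$ is required. The length of the time span is optimal up to the value of $c$. Indeed, take the complete graph on $2d+1$ nodes with $\beta_{ij}=1/d$, $\delta_i=1$ and $X(0)=u$. For fixed $t$, we have $y(t)\ge1/2-o(1)$ as $d\to\infty$. Yet in each unit of time the virus dies out with probability at least $e^{-Cd}$, for an absolute constant $C$.

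\section{Conclusions}
On reciprocal networks, the monotone growth proposed in \cite{PVM} holds up to an error that is bounded by the seed, whatever the network. A NIMFA trajectory consists of a rising floor and an excess that the dynamics cannot amplify. A pronounced decline after a small seed is thus incompatible with every time-invariant reciprocal NIMFA model, provided that Assumption \ref{a2} holds in the discrete case. Directed networks with unrestricted rates can approximate any prevalence curve that starts at zero.

Theorem \ref{thm:exact} requires weak links and bounded total rates. We do not know whether a similar bound holds for the exact process on all undirected networks, including sparse ones.

\appendix

\section{Proof of Lemma \ref{lem:floor}}\label{app:floor}
We first prove a general statement, which is used again in Appendix \ref{app:disc}.
\begin{lemma}\label{lem:gen}
Let $\Psi$ be an order-preserving polynomial map of a unit cube into itself, and let $v$ lie in the cube. There is a greatest $m$ with $0\le m\le v$ and $\Psi(m)\ge m$. On $S=\{i:m_i<v_i\}$ we have $\Psi_i(m)=m_i$, and the principal submatrix of the Jacobian $\Psi'(m)$ on $S$ has spectral radius at most one.
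\end{lemma}
\begin{proof}
Call $x$ admissible if $0\le x\le v$ and $\Psi(x)\ge x$. The zero vector is admissible. Let $m$ be the componentwise supremum of all admissible vectors. Then $\Psi(m)\ge\Psi(x)\ge x$ for every admissible $x$, so $m$ is admissible. If $\Psi_i(m)>m_i$ for some $i\in S$, then a small increase of $m_i$ preserves admissibility, which is impossible.

Suppose that the submatrix, which is non-negative, has spectral radius $\lambda>1$. By the Perron--Frobenius theorem, there is a non-zero $h\ge0$, vanishing outside $S$, with $(\Psi'(m)h)_i=\lambda h_i$ on $S$. Let $s>0$ be small. Where $h_i>0$, we have $\Psi_i(m+sh)=m_i+s\lambda h_i+O(s^2)\ge m_i+sh_i$. Where $h_i=0$, we have $\Psi_i(m+sh)\ge\Psi_i(m)\ge m_i$. Hence $m+sh$ is admissible, a contradiction.
\end{proof}
Choose $T$ such that Assumption \ref{a2} holds. The map $\Phi(x)=x+Tf(x)$ has the non-negative Jacobian $\mathrm{diag}(1-q-Wx)+\mathrm{diag}(1-x)W$ on the cube, with $\Phi(0)=0$ and $\Phi(u)=1-q$. Lemma \ref{lem:gen} gives the floor $m$, with $f_i(m)=0$ on $S$. Also $m_i<1$, since otherwise $f_i(m)=-\delta_i$.

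On $S$ we have $\delta+Bm=\delta/(1-m)$. The submatrix of $\Phi'(m)$ on $S$ is therefore that of
\[
I+T\big(\mathrm{diag}(1-m)B-\mathrm{diag}(\delta/(1-m))\big).
\]
It is self-adjoint for the weights $n_i/(1-m_i)$, and its eigenvalues are at most one. Its Rayleigh quotient at $(1-m)h$ gives (\ref{sub}).

\section{Proof of Theorem \ref{thm:disc}}\label{app:disc}
We split one time step into two halves, from nodes to contacts and back. Neither half increases the excess.

\subsection{Factorisation}
Add a dummy node $0$, at which all node vectors vanish. For $1\le i,j\le N$, put
\[
\mu_{(i,j)}=\tfrac12n_iw_{ij},\qquad \mu_{(i,0)}=n_i\Big(1-q_i-\sum_jw_{ij}\Big)\ge0 .
\]
A \emph{contact} is a pair $c=(i,j)$ with $\mu_c>0$. For vectors indexed by contacts, let $\ip{a}{a'}_\mu=\sum_c\mu_ca_ca_c'$. Define
\[
(Mx)_{(i,j)}=x_i+x_j,\qquad U(x)_{(i,j)}=1-(1-x_i)(1-x_j),
\]
and let $L$ be the adjoint of $M$, so that $\ip{La}{x}=\ip{a}{Mx}_\mu$. The matrix $L$ is non-negative. By reciprocity, it maps the all-one vector to $1-q$, and
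\[
(LU(x))_i=\sum_jw_{ij}\big(x_i+(1-x_i)x_j\big)+\Big(1-q_i-\sum_jw_{ij}\Big)x_i=\Phi_i(x).
\]
Thus $\Phi=L\circ U$, and Lemma \ref{lem:gen} also applies to $\tilde\Phi=U\circ L$.

Let $v$ have floor $m$, and put $x=U(v)$. Let $a$ be the greatest vector with $0\le a\le x$ and $\tilde\Phi(a)\ge a$. Let $v^+=Lx=\Phi(v)$ have floor $m^+$. Put $b=La$ and $a^+=U(m^+)$. We claim that
\begin{equation}\label{order}
m\le b\le m^+,\qquad a\le a^+ .
\end{equation}
First, $U(m)\le x$ and $\tilde\Phi(U(m))=U(\Phi(m))\ge U(m)$. Hence $U(m)\le a$ and $m\le\Phi(m)\le b$. Second, $b\le v^+$ and $\Phi(b)=L\tilde\Phi(a)\ge b$. Hence $b\le m^+$ and $a\le U(b)\le a^+$. All vectors in (\ref{order}) have entries below one.

We use the two functions $\psi(z)=z$ and $\psi(z)=1-\sqrt{1-z}$. Both are increasing and satisfy
\begin{equation}\label{subadd}
\psi\big(1-(1-s)(1-t)\big)=1-(1-\psi(s))(1-\psi(t))\le\psi(s)+\psi(t).
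\end{equation}
Define
\[
D(v,m)=\ip{1-m}{\psi\Big(\frac{(v-m)_+}{1-m}\Big)^2},
\]
and likewise for contact vectors, with the weights $\mu$. The function $D$ is non-increasing in its second argument.

\subsection{From nodes to contacts}
Let $z=(v-b)_+/(1-b)$, $\zeta=(x-a)/(1-a)$ and $\tilde S=\{c:\zeta_c>0\}$. By Lemma \ref{lem:gen}, $a=U(b)$ on $\tilde S$. Hence, for $c=(i,j)\in\tilde S$,
\[
1-\zeta_c=\frac{(1-v_i)(1-v_j)}{(1-b_i)(1-b_j)}\ge(1-z_i)(1-z_j).
\]
By (\ref{subadd}), $\psi(\zeta)\le M\psi(z)$.

The submatrix of $\tilde\Phi'(a)$ on $\tilde S$ acts as $\xi\mapsto(1-a)\,M\big(L\xi/(1-b)\big)$. It is self-adjoint for the weights $\mu/(1-a)$ and has spectral radius at most one. Its Rayleigh quotient at $\xi=(1-a)\psi(\zeta)$ gives $\ip{L\xi}{L\xi/(1-b)}\le D(x,a)$. By the Cauchy--Schwarz inequality,
\[
D(x,a)=\ip{\xi}{\psi(\zeta)}_\mu\le\ip{L\xi}{\psi(z)}\le D(x,a)^{1/2}D(v,b)^{1/2}.
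\]
With (\ref{order}), we obtain
\begin{equation}\label{half1}
D(x,a^+)\le D(x,a)\le D(v,b)\le D(v,m).
\end{equation}

\subsection{From contacts to nodes}
We need non-negative functions $g,\gamma,h$ on $[0,1)$ that vanish at $0$ and satisfy, for $\zeta\in[0,1]$ and $s,t\in[0,1)$,
\begin{equation}\label{young}
sg(s)=\psi(s)^2+\gamma(s),\qquad
\zeta\big(g(s)+g(t)\big)\le\psi(\zeta)^2+\gamma(s)+\gamma(t)+2h(s)h(t).
\end{equation}
For $\psi(z)=z$, take $g=2\psi$, $\gamma=\psi^2$ and $h=\psi$. For $\psi(z)=1-\sqrt{1-z}$, take
\[
g=\frac{\psi}{1-\psi},\qquad\gamma=\frac{\psi^2}{1-\psi}=\frac{g^2}{1+g},\qquad h=\frac{\psi}{\sqrt{1+\psi}} .
\]
The identity in (\ref{young}) follows from $s=2\psi(s)-\psi(s)^2$. For the inequality, let $G=g(s)+g(t)$. Then
\[
\zeta G-\psi(\zeta)^2=2G\psi(\zeta)-(1+G)\psi(\zeta)^2\le\frac{G^2}{1+G}
=\gamma(s)+\gamma(t)+\psi(s)\psi(t)\Big(1+\frac1{1+G}\Big).
\]
The function $G\mapsto1+1/(1+G)$ is log-convex, and it equals $2/(1+\psi(s))$ at $G=2g(s)$. The last term is therefore at most $2h(s)h(t)$, which proves (\ref{young}).

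Now let $z=(v^+-m^+)/(1-m^+)$ and $\zeta=(x-a^+)_+/(1-a^+)$. We have $z_i<1$ because $v^+\le1-q$. On $S=\{i:z_i>0\}$ we have $m^+=La^+$, and hence
\[
(1-m^+)z\le L\big((1-a^+)\zeta\big),\qquad L(1-a^+)=1-m^+-q\qquad\text{on }S.
\]
The vectors $g(z),\gamma(z),h(z)$ vanish outside $S$. We apply (\ref{young}) to each contact, and then Lemma \ref{lem:floor} to $v^+$:
\begin{align*}
\ip{1-m^+}{zg(z)}&\le\ip{(1-a^+)\zeta}{Mg(z)}_\mu\\
&\le D(x,a^+)+\ip{1-m^+-q}{\gamma(z)}+\ip{(1-m^+)h(z)}{W\big((1-m^+)h(z)\big)}\\
&\le D(x,a^+)+\ip{1-m^+}{\gamma(z)}-\ip{q}{\gamma(z)-h(z)^2}.
\end{align*}
By the identity in (\ref{young}) and by (\ref{half1}),
\begin{equation}\label{step}
D(v^+,m^+)+\ip{q}{\gamma(z)-h(z)^2}\le D(v,m).
\end{equation}

\subsection{The two bounds}
The floors are non-decreasing by (\ref{order}). For $\psi(z)=z$ we have $\gamma=h^2$, so (\ref{step}) gives
\[
\|v[k]-m[k]\|^2\le D(v[k],m[k])\le D(v[1],m[1])\le D(v[1],0)=\|v[1]\|^2 .
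\]

For $\psi(z)=1-\sqrt{1-z}$ we have $\gamma-h^2=2\psi^3/(1-\psi^2)\ge2\psi^3$. Let $H_k=D(v[k],m[k])^{1/2}$. By (\ref{step}) and Jensen's inequality,
\[
H_{k+1}^2\,(1+2q_{\min}H_{k+1})\le H_k^2 .
\]
Since $H_{k+1}\le\|v[k+1]\|\le1-q_{\min}$, we have $q_{\min}H_{k+1}\le1/4$. Moreover, $(1+2s)^{-1/2}\le1-2s/3$ for $0\le s\le1/4$. Hence $1/H_{k+1}\ge1/H_k+2q_{\min}/3$ whenever $H_{k+1}>0$. As $H_1\le1$, it follows that $H_k\le3/(2q_{\min}k)$. Finally, $z\le2\psi(z)$ gives $\|v[k]-m[k]\|\le2H_k$.

\section{Proof of Theorem \ref{thm:cont}}\label{app:cont}
System (\ref{cont}) is cooperative and $f(m(t))\ge0$. The comparison principle \cite{Smith} gives $v(s)\ge m(t)$ for $s\ge t$, and hence $m(s)\ge m(t)$.

On $(0,\infty)$, each $v_i$ is below one and is either positive or identically zero. If $x$ is self-sustaining, then so is $\lambda x$ for $0\le\lambda\le1$. Thus $v(t)\ge\lambda v(s)$ implies $m(t)\ge\lambda m(s)$. On a compact subinterval of $(0,\infty)$ we may take $\lambda=e^{-C|t-s|}$, so $m$ is locally Lipschitz there. Derivatives below are taken at almost every $t>0$.

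Put $\xi=v-m$ and $z=\xi/(1-m)$. On $S=\{i:z_i>0\}$ we have $Bm=\delta m/(1-m)$, and therefore
\[
f(v)=(1-m)(1-z)B\xi-\delta z\qquad\text{on }S.
\]
Lemma \ref{lem:floor} gives $\ip{\xi}{B\xi}\le\ip{\delta}{z^2}$. Let $F\in C^1[0,1)$ be non-decreasing with $F(0)=F'(0)=0$, and put $D_F=\ip{1-m}{F(z)}$. Since $m'\ge0$,
\begin{align}
D_F'&=\ip{F'(z)}{v'}-\ip{F(z)+(1-z)F'(z)}{m'}\nonumber\\
&\le\ip{(1-m)(1-z)F'(z)}{B\xi}-\ip{\delta}{zF'(z)}.\label{master}
\end{align}

Write $D_2$ for the case $F(z)=z^2$. Then $D_2'\le2\ip{\xi}{B\xi}-2\ip{\delta}{z^2}\le0$. Since $\|\xi\|^2\le D_2\le\|v\|^2$ and $v$ is continuous at $0$, the first bound follows.

Next, following \cite{Anon,PV26}, take $F=\varphi$, where
\[
\varphi(z)=-\log(1-z)-z=\sum_{l\ge2}z^l/l .
\]
Then (\ref{master}) gives $D_\varphi'\le-\delta_{\min}\ip{1-m}{z^3/(1-z)}$. As a function of $\varphi(z)$, the quantity $z^3/(1-z)$ has the increasing derivative $3z+z^2/(1-z)$. It is thus convex, and it vanishes at zero. The weights $n_i(1-m_i)$ sum to at most one, so Jensen's inequality applies. For $Z=\varphi^{-1}(D_\varphi)<1$, it gives $Z'\le-\delta_{\min}Z^2$ while $Z>0$. Hence $Z(t)\le1/(1+\delta_{\min}t)$. Since $\varphi$ is a convex function of $z^2$, Jensen's inequality also gives $D_2\le Z^2$. Altogether,
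\begin{equation}\label{D2}
\|\xi(t)\|\le D_2(t)^{1/2}\le\min\left\{\|v(0)\|,\ \frac1{1+\delta_{\min}t}\right\}.
\end{equation}

\section{Proof of Theorem \ref{thm:total}}\label{app:total}
\subsection{Upper bound}
We keep the notation of Appendix \ref{app:cont}, and put $p=(v')_-$ and $r=\|p\|$. From $v''=-(\delta+Bv)v'+(1-v)Bv'$ we get
\[
\tfrac12(r^2)'\le\ip{p}{Bp}-\ip{\delta+Bv}{p^2}.
\]
If $p_i>0$, then $v_i>0$ and $(Bv)_i/v_i<\delta_i+(Bv)_i$. Reciprocity and $2p_ip_j\le p_i^2v_j/v_i+p_j^2v_i/v_j$ now show that the right-hand side is at most zero. So $r$ is non-increasing, and $r\le r(0)\le\delta_{\max}\varepsilon$.

The energy
\begin{equation}\label{energy}
\mathcal E(x)=\ip{\delta}{\varphi(x)}-\tfrac12\ip{x}{Bx}
\end{equation}
has gradient $-f(x)/(1-x)$ with respect to $\ip{\cdot}{\cdot}$. Let $G=\mathcal E(v)-\mathcal E(m)$. Using $Bm=\delta m/(1-m)$ on $S$, and then $\varphi(z)\ge z^2/2$, we find
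\[
G=\ip{\delta}{\varphi(z)}-\tfrac12\ip{\xi}{B\xi}\ge0 .
\]
For $i\in S$ we have $f_i(m)=0$. For $i\notin S$, the function $v_i-m_i$ is at a minimum, so $m_i'=v_i'$, and moreover $0\le f_i(m)\le f_i(v)=v_i'$. Therefore
\[
G'=-\ip{\frac{v'}{1-v}}{v'}+\ip{\frac{f(m)}{1-m}}{m'}\le-\sum_{i\in S}n_i\frac{(v_i')^2}{1-v_i}\le-r^2 .
\]

Now take $F(z)=(1-\sigma)^2$ with $\sigma=\sqrt{1-z}$. Then $(1-z)F'(z)=\sigma-\sigma^2\le z/2$. Also $zF'(z)\ge\varphi(z)$, because $1/\sigma-\sigma\ge-2\log\sigma$. So (\ref{master}) gives $D_F'\le-G$. For every $s>0$, it follows that
\[
\int_s^\infty(t-s)\,r(t)^2\,dt\le\int_s^\infty G(t)\,dt\le D_F(s)\le D_2(s).
\]
We use (\ref{D2}) twice. Letting $s\to0$ gives $\int_0^\infty tr^2\,dt\le\varepsilon^2$. Since $r$ is non-increasing, we also get $r(2s)^2s^2/2\le(\delta_{\min}s)^{-2}$, so $r(t)\le6/(\delta_{\min}t^2)$.

Split $\|\Gamma\|\le\int_0^\infty r\,dt$ at $t_1=1/\delta_{\max}$ and $t_2=1/(\delta_{\min}\varepsilon)$. The first part is at most $\varepsilon$ and the last is at most $6\varepsilon$. By the Cauchy--Schwarz inequality, the middle part is at most $\varepsilon\sqrt{\log(t_2/t_1)}$.

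\subsection{Lower bound}
The nodes are the points $\sigma\in\{-1,1\}^J$, with equal shares and unit curing rates. Two nodes that differ only in coordinate $k$ infect each other at rate $2^{-k-1}$. Choose the diagonal of $B$ such that $Bu=u$. With $a=2^{-J}/100$, the vector
\[
x_\sigma(t)=a\prod_{k=1}^J\Big(1+\frac{\sigma_k}{\sqrt J}\,e^{-t/2^k}\Big)\in[0,1]
\]
solves $x'=(B-I)x$, and $a^2\le\|x(t)\|^2\le ea^2$. Let $v(0)=x(0)$. Then $v\le x$, and $\ip{u}{x(t)-v(t)}=\int_0^t\ip{v}{Bv}\le ea^2t$.

The difference $x(2^{k-1})-x(2^k)$ has mean zero. Its inner product with the function $\sigma\mapsto\sigma_k$ is $a(e^{-1/2}-e^{-1})/\sqrt J$. Its positive part therefore has mean at least $0.119\,a/\sqrt J$. Hence
\[
\ip{u}{\Gamma}\ge\sum_{k=1}^J\ip{u}{\big(v(2^{k-1})-v(2^k)\big)_+}\ge0.119\,a\sqrt J-ea^22^J\ge0.09\,a\sqrt J .
\]
The claim follows from $\varepsilon\le\sqrt e\,a$ and $\log(1/\varepsilon)\le6J$.

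\section{Proof of Theorem \ref{thm:shape}}\label{app:shape}
Every outbreak curve satisfies $g(0)=0$.

\subsection{Statement 1}
By Corollary \ref{cor}, the outbreak curves of reciprocal networks are non-decreasing. Conversely, let $g$ be continuous and non-decreasing with $g(0)=0$. Let $t_i>0$ be the first time at which $g=i/N$, and put $t_i=2$ if there is none. Take $N$ isolated nodes with equal shares, $\delta_i=1$, $\beta_{ii}=\beta$ and $v_i(0)=e^{-\beta t_i}$. As $\beta\to\infty$, the increasing logistic curve $v_i(t)$ tends to $0$ for $t<t_i$ and to $1$ for $t>t_i$. Every limit point of $y(t)$ is then within $2/N$ of $g(t)$. Since $y$ is monotone and $g$ is continuous, $\sup_{[0,1]}|y-g|\le3/N$ for large $\beta$.

Adding a sufficiently small constant to all $\beta_{ij}$ changes $y$ arbitrarily little on $[0,1]$. The resulting network is connected and above the threshold, and $v_{\infty,i}\ge1-1/\beta\ge v_i(0)$.

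\subsection{Statement 2}
By density, we may assume that $g$ is $C^1$, that $g'(0)>0$, and that $0<g<1$ on $(0,1]$. For a large constant $\Delta$, the function $h=(g'+\Delta g)/(1-g)$ is non-negative, and
\begin{equation}\label{target}
g'=-\Delta g+(1-g)h .
\end{equation}
Extend $h$ by $h(t)=h(1)$ for $t>1$, and let $\pi_j(t)=e^{-\Lambda t}(\Lambda t)^j/j!$. By Chebyshev's inequality for the Poisson distribution, $\sum_{j=0}^Jh(j/\Lambda)\pi_j$ is uniformly close to $h$ on $[0,1]$ if first $\Lambda$ and then $J$ is taken large.

Form a directed path $0\to1\to\dots\to J$ in which all curing and infection rates equal $\Lambda$. Start with $v_0(0)=\alpha$ and all other nodes healthy. As $\alpha\to0$, we have $v_j/\alpha\to\pi_j$ uniformly on $[0,1]$. Add output nodes with curing rate $\Delta$, initially healthy, which node $j$ infects at rate $h(j/\Lambda)/\alpha$. Each of them solves (\ref{target}) with $h$ replaced by a uniformly close function, so its state is uniformly close to $g$. With sufficiently many output nodes, so is the prevalence.

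To meet the additional conditions, add a healthy node $*$ with $\delta_*=1$, $\beta_{**}=2$ and $\beta_{0*}=1$. It remains healthy and changes no other state. Then add a sufficiently small constant to all $\beta_{ij}$. The network is now strongly connected and above the threshold, and $v_{\infty,*}\ge1/2$. Hence $v_{\infty,0}\ge1/(2\Lambda+1)\ge\alpha$ for small $\alpha$.

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}
Throughout, $o(1)$ refers to $d\to\infty$ and is uniform for fixed $K$ and $\eta$. Let $\tau=2/\eta$. It suffices to prove the claim with $\eta/2$ in place of $\eta$, for deterministic $X(0)$ and $t\le\tau$. Indeed, random initial states are then covered by Jensen's inequality. For $t>\tau$, we restart the process at time $t-\tau$ and use $1/(1+\tau)\le\eta/2$.

Let $v$ solve (\ref{cont}) with $v(0)=X(0)$, and let $m$ be the floor of $v(t)$. We show that $X(t)$ is close to an independent sample of $v(t)$, and that the process afterwards stays above a slightly lowered floor.

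\subsection{Coupling up to time $t$}
We use the standard mean-field coupling \cite{Szn}. Let $Y_i$ be independent two-state chains with $Y(0)=X(0)$, curing rate $\delta_i$ and time-dependent infection rate $(Bv)_i$. Then $\E Y=v$. Drive $X_i$ and $Y_i$ by the same Poisson clocks. A disagreement at $i$ arises at rate at most $|(B(X-v))_i|$, and $\mathrm{Var}\,(BY)_i\le K/d$. So $\Delta=\max_i\Pr[X_i\ne Y_i]$ satisfies $\Delta(t)\le\int_0^t(K\Delta+\sqrt{K/d})$. Gr\"onwall's inequality gives
\begin{equation}\label{couple}
\max_i\Pr[X_i(t)\ne Y_i(t)]=o(1).
\end{equation}

\subsection{A floor with a margin}
Let $\kappa=\eta^2/96$. Let $x$ minimise $\mathcal E(x)+\kappa\ip{u}{x}$ over $0\le x\le m$, with $\mathcal E$ as in (\ref{energy}). Write $x=hm$ with $0\le h\le1$. From $2h_ih_j\le h_i^2+h_j^2$ and $f(m)\ge0$, we obtain
\[
\ip{m}{Bm}-\ip{x}{Bx}\ge\ip{(1-h^2)m}{Bm}\ge\ip{\delta}{\frac{m^2-x^2}{1-m}}.
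\]
Consequently,
\[
\kappa\ip{u}{m-x}\ge\mathcal E(x)-\mathcal E(m)\ge\sum_in_i\delta_i\int_{x_i}^{m_i}\Big(\frac{\sigma}{1-m_i}-\frac{\sigma}{1-\sigma}\Big)d\sigma\ge\frac16\ip{u}{(m-x)^3},
\]
because the integrand is at least $(\sigma-x_i)(m_i-\sigma)$. Jensen's inequality yields
\begin{equation}\label{close}
\ip{u}{m-x}\le\sqrt{6\kappa}=\eta/4 .
\end{equation}

Put $b=Bx$ and $a=\delta+b$, so that $1\le a_i\le K$. On $\mathcal I=\{i:x_i>0\}$, minimality gives $b\ge\kappa+\delta x/(1-x)$, or equivalently $b\ge ax+\kappa(1-x)$. In particular $1-x\ge\delta/a\ge1/K$ on $\mathcal I$. With $\theta=\kappa/K^2$, we conclude that
\begin{equation}\label{margin}
b_i\ge\kappa,\qquad b_i\ge(1+\theta)a_ix_i\qquad(i\in\mathcal I).
\end{equation}

\subsection{A lower process}
Let $\ell\ge0$ denote the time elapsed since $t$. The vectors introduced below are zero outside $\mathcal I$. We define a process $Z(\ell)\in\{0,1\}^N$ as follows. To form $Z(0)$, keep each node $i\in\mathcal I$ that is infected in $X(t)$ independently with probability $x_i/v_i(t)$. Afterwards, at rate $a_i$, replace $Z_i$ by a Bernoulli variable with mean $x_ir_i$, where
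\[
r_i=\min\{1,\ (1+\theta)(BZ)_i/b_i\}.
\]
By (\ref{margin}), the infection rate $a_ix_ir_i$ is at most $(BZ)_i$, and the curing rate $a_i(1-x_ir_i)$ is at least $a_i-b_i=\delta_i$. We can thus couple the processes such that $Z(\ell)\le X(t+\ell)$. By (\ref{couple}), $Z(0)$ differs at each node with probability $o(1)$ from a vector of independent Bernoulli variables with means $x_i$.

Let $V_i\in[0,1]$ solve $V_i'=a_i(r_i-V_i)$ with $V_i(0)=1$, and put $R=Z-xV$. Then
\begin{equation}\label{noise}
R_j(\ell)=e^{-a_j\ell}R_j(0)+\int_0^\ell e^{-a_j(\ell-\sigma)}\,d\mathcal M_j(\sigma),
\end{equation}
where $\mathcal M_j$ is the martingale part of $Z_j$. It has jumps $\pm1$ at rate at most $a_j$, and no two of these martingales jump simultaneously. On $\mathcal I$, define
\[
U=\frac{B(xV)}{b},\qquad P=\frac{BR}{b},\qquad Q=\frac{B(R/a)}{b}.
\]
Then $0\le U\le1$, $|U'|\le K$, $|P|,|Q|\le K/\kappa$ and $U+P=BZ/b\ge0$. The drift of $Q$ is $-P$.

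Both $P_i$ and $Q_i$ have the form $\sum_j\alpha_jR_j$ with deterministic $0\le\alpha_j\le\beta_{ij}/\kappa$. The first term of (\ref{noise}) contributes a random variable with mean absolute value at most $e^{-\ell}o(1)$. For fixed $\ell$, the second term contributes the final value of a martingale that starts at zero. Its jumps are at most $J=1/(\kappa d)$, and its predictable quadratic variation is at most $\Sigma=K/(\kappa^2d)$. By Bernstein's inequality for martingales \cite[Lemma 2.1]{vdG}, such a value exceeds $\lambda$ in modulus with probability at most $2\exp(-\lambda^2/(2\Sigma+2J\lambda))$.

Let $\omega=\theta/(32K)$, and call $i\in\mathcal I$ \emph{bad} if $\max\{|P_i|,|Q_i|\}>\omega$. Taking $\lambda=\omega/2$, we find a constant $c=c(K,\eta)>0$ such that, uniformly in $i$ and $\ell$,
\begin{equation}\label{bad}
\Pr[i\text{ is bad at time }\ell]\le e^{-\ell}o(1)+4e^{-2cd},\qquad\E|Q_i(\ell)|=o(1).
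\end{equation}

\subsection{A Lyapunov function}
Fix a smooth $\chi:[0,1]\to[0,1]$ with $\chi=1$ on $[0,1/4]$, $\chi=0$ on $[1/2,1]$ and $|\chi'|\le5$. Put
\[
A=\ip{xb}{\frac{1-V}{a}-\chi(U)Q}.
\]
We have $A(0)=0$, since $V(0)=U(0)=1$ on $\mathcal I$. The symmetry of $B$ gives $\ip{xb}{V}=\ip{xb}{U}$. Hence the drift of $A$ is $-\ip{xb}{\Theta}$, where
\[
\Theta=r-U-\chi(U)P+\chi'(U)U'Q,\qquad r=\min\{1,(1+\theta)(U+P)\}.
\]
If $i$ is not bad, then $\Theta_i\ge0$, as the following three cases show.
\begin{enumerate}
\item If $U_i\le1/4$, then $0\le U_i+P_i\le1$, so $\Theta_i=r_i-U_i-P_i\ge0$.
\item If $1/4<U_i<1/2$, then $r_i-U_i\ge\theta/4-2\omega$, so $\Theta_i\ge\theta/4-(3+5K)\omega\ge0$.
\item If $U_i\ge1/2$, then $(1+\theta)(U_i-\omega)\ge U_i$, so $\Theta_i=r_i-U_i\ge0$.
\end{enumerate}
At every node, $|x_ib_i\Theta_i|$ is bounded in terms of $K$ and $\eta$. Integrating (\ref{bad}) therefore gives $\E A(\ell)\le o(1)$ for $0\le\ell\le e^{cd}$. By the second part of (\ref{bad}), and since $b/a\ge x$, it follows that $\ip{x^2}{1-\E V(\ell)}=o(1)$.

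Equation (\ref{noise}) gives $\E R_j(\ell)=o(1)$. Using $X(t+\ell)\ge Z(\ell)=xV(\ell)+R(\ell)$ and the Cauchy--Schwarz inequality, we obtain for $0\le\ell\le e^{cd}$ that
\begin{equation}\label{stay}
\ip{u}{\big(x-\E X(t+\ell)\big)_+}\le\ip{x^2}{1-\E V(\ell)}^{1/2}+o(1)=o(1).
\end{equation}
Finally,
\[
\big(\E X(t)-\E X(s)\big)_+\le|\E X(t)-v(t)|+(v(t)-m)+(m-x)+\big(x-\E X(s)\big)_+ .
\]
The means of the four terms are bounded by (\ref{couple}), Theorem \ref{thm:cont}, (\ref{close}) and (\ref{stay}), respectively. Their sum is at most $\min\{\sqrt{y(0)},1/(1+t)\}+\eta/4+o(1)$, which completes the proof.

\end{document}
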